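\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tq}{\tilde q}
\newcommand{\tr}{\tilde r}
\newcommand{\eps}{\epsilon}
\newcommand{\Gauss}{\mathrm{Gauss}}

\title{On the fastest growth of the activation function\\
for which the length map of a deep network is correct}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the lengths of the hidden layers of a wide Gaussian network converge to the length map, given that this map is finite. The answer depends on the number $D$ of hidden layers. If the largest predicted variance is scaled to $1$ and $D\ge3$, then convergence holds for every locally bounded measurable activation with
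\[
\phi(x)=o\Big(e^{x^2/4}\,|x|^{-3/2}\,(x^2\log|x|)^{\frac1{2D-2}}\Big).
\]
It can fail if $o$ is replaced by $O$, even for a smooth increasing $\phi$ whose length map is constant. We also find the optimal moment condition: it is $L^2\log L$, weakened by a $D$-fold iterated logarithm.

Finally, we construct an activation for which the length map is finite and the lengths converge in probability, but the two disagree.
\end{abstract}

\section{Introduction}

Rules for initializing a deep network are commonly derived from the length map of Poole et al.\ \cite{poole}, a scalar recursion that predicts the size of the hidden variables in each layer. The prediction makes sense whenever certain Gaussian integrals of the squared activation function $\phi^2$ are finite.

Long and Sedghi \cite{ls} proved the prediction correct, in the wide limit, for all \emph{permissible} $\phi$: those that are measurable, locally bounded, and of size at most $\exp(o(x^2))$. They also gave two counterexamples, $1/x$ and $\exp(\alpha x^2)$. In both, the length map itself becomes infinite. This leaves open whether a finite length map can be wrong and, if so, how fast $\phi$ must grow for this to happen.

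In this paper, we answer both questions. Our first result concerns growth. Scale the largest predicted variance to $1$. For $D\ge3$ hidden layers, we show that the threshold is
\begin{equation}\label{e:G}
G_D(x)=e^{x^2/4}\,|x|^{-3/2}\,(x^2\log|x|)^{\frac1{2D-2}}.
\end{equation}
The condition $\phi=o(G_D)$ suffices (Theorem~\ref{t:growth}), and $\phi=O(G_D)$ does not (Theorem~\ref{t:growth.lower}). Thus the critical power of $|x|$ is $-1,-7/6,-5/4,\dots$ for $D=3,4,5,\dots$.

Our second result concerns moments. Let $Z$ be standard normal, and let $L_k$ be the $k$-fold iterated logarithm, truncated below at $1$. For $D\ge2$, it suffices that
\begin{equation}\label{e:H}
\E\big[\phi(Z)^2H_D(\phi(Z)^2)\big]<\infty,\qquad\text{where } H_D=L_1/L_D,
\end{equation}
and no weight of smaller order than $H_D$ suffices (Theorems~\ref{t:moment} and~\ref{t:moment.lower}). In particular, for each $D\ge2$ there is a smooth increasing activation whose length map is constant, is correct for $D-1$ layers, and fails at layer $D$. The same thresholds govern the Gaussian process limit on several inputs (Proposition~\ref{p:kernel}).

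These counterexamples fail with probability at least $1/2$ at infinitely many widths. In Section~\ref{s:wrong} we also allow a square-integrable singularity, and obtain a stronger failure: the network has a Gaussian limit along the full sequence of widths, and the variance of this limit differs from the prediction. Matthews et al.\ \cite[Section 2.3]{matthews} cautioned that the rate of convergence in one layer might affect the limit in later layers, so that the layers cannot simply be replaced by their limits one at a time, as in \cite{lee}. Our example shows that this does occur.

To our knowledge, permissibility has remained the weakest growth condition under which convergence was proved. Daniely et al.\ \cite{dfs} define the limiting kernel for any $\phi$ with $\E\phi(Z)^2=1$, and prove convergence for the ReLU and for bounded $\phi$ with two bounded derivatives. Other results, some for much more general networks, assume linear growth \cite{matthews}, polynomial growth \cite{hanin}, growth $\exp(O(|x|^{2-\eps}))$ \cite{yang}, or uniform integrability of a higher power of $\phi$ \cite{jung}.

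We take from \cite{ls} the plan of conditioning on the earlier layers and comparing nearby Gaussians. Our examples use Feller's observation \cite{feller} that an average of $N$ integrable variables can miss its mean by about $1/\log N$. The new step is to determine how such an error is amplified from layer to layer.

\section{Preliminaries}

\subsection{Notation}

The width is $N$, and we always write $n=\log N$. Let $L_1(t)=\max\{1,\log t\}$ for $t\ge0$, and $L_{k+1}=L_1\circ L_k$. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants, and $X_N=o_P(a_N)$ if $X_N/a_N\to0$ in probability. ``With high probability'' means with probability tending to $1$. Constants $C$ do not depend on $N$, and inequalities are asserted for large $N$.

\subsection{The network and its length map}

We use the model of \cite{ls}. For an input $x_0\in\{-1,1\}^N$, let
\[
h_\ell=W_\ell x_{\ell-1}+b_\ell,\qquad x_\ell=\phi(h_\ell).
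\]
The entries of the $N\times N$ matrices $W_\ell$ are $\Gauss(0,\sigma_w^2/N)$, those of $b_\ell$ are $\Gauss(0,\sigma_b^2)$, and all are independent. Throughout, $\sigma_w>0$, and $\phi$ is measurable and not zero a.e. Put
\[
\psi=\phi^2,\qquad V(v)=\E\psi(\sqrt vZ),\qquad F(v)=\sigma_b^2+\sigma_w^2V(v).
\]
The length process is $r_\ell=\|x_\ell\|^2/N$. The length map is given by $\tr_0=1$, $\tq_\ell=\sigma_b^2+\sigma_w^2\tr_{\ell-1}$ and $\tr_\ell=V(\tq_\ell)$. These numbers are positive, and $\tq_{\ell+1}=F(\tq_\ell)$.

\begin{definition}
The length map is \emph{correct to depth $D$} if, for all $\ell\le D$, $\tr_\ell$ is finite and $r_\ell\to\tr_\ell$ in probability.
\end{definition}

Let $Q_\ell=\sigma_b^2+\sigma_w^2r_{\ell-1}$. Given the earlier layers, the entries of $h_\ell$ are i.i.d.\ $\Gauss(0,Q_\ell)$. So, with independent standard normals $Z_{\ell,i}$, we may write
\[
r_\ell=S_\ell(\psi,Q_\ell),\qquad\text{where }S_\ell(f,v)=\frac1N\sum_{i=1}^Nf(\sqrt vZ_{\ell,i}).
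\]
We call the $\sqrt vZ_{\ell,i}$ the \emph{samples}, and drop $\ell$ when it plays no role. For a finite length map, correctness to depth $D$ is equivalent to $\|h_\ell\|^2/N\to\tq_\ell$ for all $\ell\le D+1$, which is the formulation in \cite{ls}.

We will use two reductions. First, replacing $\phi,\sigma_w^2,\sigma_b^2$ by $\phi(\sqrt q\,\cdot),\sigma_w^2/q,\sigma_b^2/q$ leaves $r_\ell$ and $\tr_\ell$ unchanged and divides $Q_\ell$ and $\tq_\ell$ by $q$. We call this \emph{rescaling}. Second, $Q_\ell$ is independent of the $Z_{\ell,i}$. Hence an estimate in probability for $S(f,v_N)$ that holds for every deterministic sequence $v_N\in I_N$ also holds for $v_N=Q_\ell$, provided $Q_\ell\in I_N$ with high probability. We therefore state our lemmas for deterministic sequences.

\subsection{Gaussian estimates}

Let $p_v$ be the density of $\Gauss(0,v)$, and $p=p_1$. Then
\begin{equation}\label{e:ratio}
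p_v(y)=v^{-1/2}e^{(1-1/v)y^2/2}p(y)\le v^{-1/2}e^{(v-1)_+y^2/2}p(y).
\end{equation}
Similarly, for $0<v\le v'$,
\begin{equation}\label{e:slope}
p_v\le\sqrt{v'/v}\;p_{v'}\qquad\text{and so}\qquad F(v)\le\sqrt{v'/v}\;F(v').
\end{equation}
If $V(v')<\infty$, differentiation under the integral shows that $V$ is smooth on $(0,v')$.

For $t\ge1$ we have $\Pr(|Z|>t)\asymp e^{-t^2/2}/t$. So if $v\le3/2$, all samples lie in $[-2\sqrt n,2\sqrt n]$ with high probability. Also, if $T$ is defined by setting $N\Pr(|Z|>T)$ equal to a positive constant, then
\begin{equation}\label{e:T}
T^2\sim2n\qquad\text{and}\qquad e^{T^2/2}\asymp N/T.
\end{equation}

\section{Convergence in probability}

This section proves the two sufficient conditions. In both theorems, we assume that $\tq_1,\dots,\tq_D$ are finite, and let $q$ be the largest of them.

\begin{theorem}\label{t:growth}
Let $D\ge3$. If $\phi$ is locally bounded and $\phi(\sqrt q\,x)=o(G_D(x))$ as $|x|\to\infty$, then the length map is correct to depth $D$.
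\end{theorem}

\begin{theorem}\label{t:moment}
Let $D\ge2$ and $X=\phi(\sqrt qZ)^2$. If $\E[XH_D(X)]<\infty$, then the length map is correct to depth $D$. Moreover, for $1\le\ell\le D$,
\begin{equation}\label{e:rate}
r_\ell-\tr_\ell=o_P\big(L_{D+1-\ell}(N)/\log N\big).
\end{equation}
\end{theorem}

We start with Theorem~\ref{t:moment}. It rests on a bound for the amplification of error by one layer, which is proved in Appendix~\ref{a:step}.

\begin{lemma}\label{l:step}
Let $D\ge2$, $f\ge0$ and $\E[f(Z)H_D(f(Z))]<\infty$. If $v_N\to1$, then
\[
S(f,v_N)-\E f(Z)=o_P\big(e^{5n|v_N-1|}L_D(N)/n\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:moment}]
At layer $\ell$, apply Lemma~\ref{l:step} with $f=\psi(\sqrt{\tq_\ell}\,\cdot)$ and $v_N=Q_\ell/\tq_\ell$. The moment hypothesis holds by \eqref{e:slope}. For $\ell=1$ we have $v_N=1$, which gives \eqref{e:rate}.

For $2\le\ell\le D$, put $M=L_{D+1-\ell}(N)$. By induction, $n|v_N-1|=o_P(\log M)$. Thus $v_N\to1$ in probability, and $e^{5n|v_N-1|}\le\sqrt M$ with high probability. Since $L_D(N)\le\log M\le\sqrt M$, we get \eqref{e:rate}. Finally, $L_{D+1-\ell}(N)\le\log N$, so \eqref{e:rate} implies convergence.
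\end{proof}

For Theorem~\ref{t:growth}, we need three general lemmas, proved in Appendices~\ref{a:cont}--\ref{a:return}.

\begin{lemma}\label{l:cont}
Let $f\ge0$, $\E f(Z)<\infty$ and $v_N\to v\in(0,1]$. Suppose that either
\begin{itemize}
\item[(i)] $(v_N-1)_+=O(1/n)$, or
\item[(ii)] $(v_N-1)_+=o((\log n)/n)$ and $\E[f(Z);|Z|>t]=O(t^{-1/2})$.
\end{itemize}
Then $S(f,v_N)\to\E f(\sqrt vZ)$ in probability.
\end{lemma}

By part (i) and rescaling, the length map is correct to depth $D$ whenever $V$ is finite at some point beyond $q$. This covers all permissible activations. It also shows that a finite length map can fail only if it visits the largest variance at which $V$ is finite.

\begin{lemma}\label{l:interior}
If $0\le f(y)\le Ce^{y^2/2}$ and $v_N\to v\in(0,1)$, then $S(f,v_N)-\E f(\sqrt{v_N}Z)=o_P(n^{-2})$.
\end{lemma}

\begin{lemma}\label{l:return}
If $\tq_{j+1}<\tq_j<\infty$, then $\tq_\ell<\tq_j$ for all $\ell>j$.
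\end{lemma}

From now on, let
\[
\Lambda(t)=(t\log t)^{1/(D-1)},\qquad\text{so that}\qquad G_D(y)^2p(y)\asymp|y|^{-3}\Lambda(y^2)
\]
for large $|y|$. The next lemma is the main estimate. It says that a layer creates an upward error of $o(\Lambda(n)/n^2)$, and multiplies an existing one by $o(\Lambda(n))$.

\begin{lemma}\label{l:edge}
Let $D\ge3$, let $\phi=o(G_D)$ be locally bounded, and suppose $\E[\psi(Z)Z^2]=\infty$. If $v_N\to1$ and $\eps=(v_N-1)_+\le1/n$, then
\[
\big(S(\psi,v_N)-V(1)\big)_+=o_P\big(\Lambda(n)(\eps+n^{-2})\big).
\]
\end{lemma}

\begin{proof}
Since $D\ge3$, $V(1)$ is finite. We first show that $V(v)\le V(1)$ for $v<1$ close to $1$. With $\theta=1/v-1$, we have $V(v)=\sqrt{1+\theta}\,\E[\psi(Z)e^{-\theta Z^2/2}]$, and hence
\[
\frac{V(1)-V(v)}\theta\ge\E\Big[\psi(Z)\frac{1-e^{-\theta Z^2/2}}\theta\Big]-\frac{V(1)}2.
\]
By Fatou's lemma, the right side tends to infinity as $\theta\downarrow0$.

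Fix $\delta\in(0,1)$, and define $T$ by $N\Pr(|Z|>T)=\delta$. By \eqref{e:ratio}, $p_{v_N}\le C_0p$ on $[-2\sqrt n,2\sqrt n]$ for an absolute constant $C_0$. So, with probability at least $1-C_0\delta-o(1)$, $S(\psi,v_N)$ equals $S'=S(\psi1_{[-T,T]},v_N)$. By \eqref{e:T},
\[
\mathrm{Var}(S')\le\frac{C_0}N\int_{-T}^T\psi^2p
=o\Big(\frac1N\int_2^Te^{y^2/2}\frac{\Lambda(y^2)^2}{y^6}\,dy\Big)
=o\Big(\frac{e^{T^2/2}\Lambda(T^2)^2}{NT^7}\Big)
=o\Big(\frac{\Lambda(n)^2}{n^4}\Big).
\]
If $v_N\le1$, then $\E S'\le V(v_N)\le V(1)$. If $v_N>1$, then $p_{v_N}(y)\le(1+C\eps y^2)p(y)$ on $[-T,T]$, so
\[
\E S'-V(1)\le C\eps\int_{-T}^Ty^2\psi(y)p(y)\,dy
=\eps\cdot o\Big(\int_2^T\frac{\Lambda(y^2)}y\,dy\Big)=\eps\cdot o(\Lambda(n)).
\]
Apply Chebyshev's inequality, and let $N\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:growth}]
Rescale so that $q=1$. Since $D\ge3$, we have $\psi(y)\le Ce^{y^2/2}$, $V(1)<\infty$ and $\E[\psi(Z);|Z|>t]=O(t^{-1/2})$. In particular $H_D(\psi(y))\le C(1+y^2)$. If $\E[\psi(Z)Z^2]$ is finite, Theorem~\ref{t:moment} therefore applies. Assume that it is infinite.

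Let $j$ be the first layer with $\tq_j=1$. By Lemma~\ref{l:interior}, the smoothness of $V$ on $(0,1)$, and induction, $Q_\ell-\tq_\ell=o_P(n^{-2})$ for all $\ell\le j$. Lemma~\ref{l:cont}(i) then gives $r_j\to\tr_j$, and we are done if $j=D$. If $j<D$ and $\tq_{j+1}<1$, then all later $\tq_\ell$ are less than $1$ by Lemma~\ref{l:return}, and Lemma~\ref{l:cont}(i) handles the remaining layers one by one.

In the remaining case $F(1)=1$, so $\tq_\ell=1$ for all $\ell\ge j$. We claim that, for $j\le\ell\le D$,
\[
Q_\ell\to1\text{ in probability},\qquad(Q_\ell-1)_+=o_P\big(n^{-2}\Lambda(n)^{\ell-j}\big).
\]
This holds for $\ell=j$. Suppose it holds for some $\ell<D$. Since $\Lambda(n)^{D-2}=o(n)$, we have $(Q_\ell-1)_+=o_P(1/n)$. As $Q_{\ell+1}-1=\sigma_w^2(r_\ell-V(1))$, Lemmas~\ref{l:cont}(i) and~\ref{l:edge} give the two parts of the claim for $\ell+1$.

Finally, $\Lambda(n)^{D-1}=n\log n$. So $(Q_D-1)_+=o_P((\log n)/n)$, and Lemma~\ref{l:cont}(ii) gives $r_D\to\tr_D$.
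\end{proof}

Once the lengths converge, so do the inner products. The proof is in Appendix~\ref{a:kernel}.

\begin{proposition}\label{p:kernel}
Suppose the length map is correct to depth $D$. Feed the same network inputs $x_0,x_0'\in\{-1,1\}^N$ with $\langle x_0,x_0'\rangle/N\to k_0$. Then, for $1\le\ell\le D$,
\[
\langle x_\ell,x'_\ell\rangle/N\to k_\ell:=\E[\phi(U)\phi(U')]
\]
in probability, where $(U,U')$ is a centered Gaussian pair with variances $\tq_\ell$ and covariance $\sigma_b^2+\sigma_w^2k_{\ell-1}$.
\end{proposition}

The output $h_{D+1,1}$ is conditionally Gaussian, so on any finite collection of such inputs it converges to the usual Gaussian process.

\section{Finite length maps that are wrong}

We now show that Theorems~\ref{t:growth} and~\ref{t:moment} are sharp, for every choice of $\sigma_w>0$ and $\sigma_b\ge0$. By rescaling, we may and do assume $\sigma_w^2+\sigma_b^2=1$.

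\begin{definition}
An activation $\phi$ is \emph{misleading at depth $D$} if it is odd, $C^\infty$ and strictly increasing, its length map has $\tq_\ell=\tr_\ell=1$ for all $\ell$, and
\[
\Pr(r_D\ge\log N)\ge1/2\qquad\text{for infinitely many }N.
\]
\end{definition}

For such a $\phi$, the outputs $h_{D+1,1}$ are not tight, so they have no limit in distribution.

\subsection{Building blocks}

We design one function for each width, and then add up a sparse sequence of them. A \emph{block} is a bounded, even, nonnegative $C^\infty$ function that is nondecreasing on $[0,\infty)$.

\begin{lemma}\label{l:glue}
For $N$ in an infinite set $\mathcal N$, let $g_N$ be a block that vanishes on $[-R_N,R_N]$, where $R_N\to\infty$ and $\E g_N(Z)\to0$. Suppose there are numbers $\eps_0=0$, $\eps_1,\dots,\eps_{D-1}\ge n^{-2}$ and $\eps_D=n$, depending on $N$, such that for large $N\in\mathcal N$, with probability at least $0.51$,
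\begin{equation}\label{e:amp}
S_\ell(g_N,1+\sigma_w^2\eps_{\ell-1})-\E g_N(Z)\ge2\eps_\ell\qquad\text{for all }\ell=1,\dots,D.
\end{equation}
Then, for every sufficiently rapidly increasing sequence $N_k\in\mathcal N$, there is a $c>0$ such that
\[
\phi(y)=\mathrm{sign}(y)\Big(c\tanh^2y+\sum_kg_{N_k}(y)\Big)^{1/2}
\]
is misleading at depth $D$. Moreover, there are numbers $B_k\le N_k^{1/8}$, depending only on $N_1,\dots,N_{k-1}$, with
\begin{equation}\label{e:local}
\psi(y)\le B_k+g_{N_k}(y)\qquad\text{for }|y|\le R_{N_{k+1}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $B_k=1/\E\tanh^2Z+\sum_{i<k}\sup g_{N_i}$ and $N_0=2$. We require that $R_{N_k}$ be positive and increasing, that $B_k\le N_k^{1/8}$, and that $\E g_{N_k}(Z)\le2^{-k}/N_{k-1}$. These expectations sum to at most $1/2$, so some $c\in(0,1/\E\tanh^2Z]$ gives $V(1)=1$. The length map is then constant. The sum defining $\phi$ is locally finite and vanishes near $0$, so $\phi$ is smooth, odd and strictly increasing, and \eqref{e:local} holds.

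Take $N=N_k$, and let $f=c\tanh^2+\sum_{i<k}g_{N_i}$. Then $f\le N^{1/8}$ and $\E f(Z)+\E g_N(Z)\ge1-1/N$. By Chebyshev's inequality, with high probability $S_\ell(f,1)\ge\E f(Z)-N^{-1/4}$ for all $\ell\le D$. For large $k$, this and \eqref{e:amp} hold together with probability at least $1/2$.

On that event, $r_\ell\ge1+\eps_\ell$ for all $\ell\le D$, by induction. Indeed, $r_0=1$, and $r_{\ell-1}\ge1+\eps_{\ell-1}$ implies $Q_\ell\ge1+\sigma_w^2\eps_{\ell-1}$. By monotonicity,
\[
r_\ell\ge S_\ell(f,1)+S_\ell(g_N,1+\sigma_w^2\eps_{\ell-1})\ge1-N^{-1}-N^{-1/4}+2\eps_\ell\ge1+\eps_\ell.\qedhere
\]
\end{proof}

Our basic block is a step placed near the largest of $N$ Gaussian samples. Define $T'<T$ by
\[
N\Pr(|Z|>T')=4/5,\qquad N\Pr(|Z|>T)=3/4.
\]
Given $w=w_N>0$, let $\tau$ be a block that equals $0$ on $[0,T']$ and $wN$ on $[T,\infty)$. Then $\E\tau(Z)\le4w/5$.

\begin{lemma}\label{l:trigger}
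(i) With probability at least $0.52$, $S(\tau,1)-\E\tau(Z)\ge w/5$.

(ii) If $\eps\le1$ and $\eps n\to\infty$, then with high probability $S(\tau,1+\eps)-\E\tau(Z)\ge we^{\eps n/4}$.
\end{lemma}

\begin{proof}
Each sample outside $[-T,T]$ contributes $w$. In (i), there is such a sample with probability at least $1-e^{-3/4}>0.52$. In (ii), the number of such samples is binomial. By \eqref{e:ratio} and \eqref{e:T}, its mean is at least
\[
\tfrac34\,2^{-1/2}e^{\eps T^2/4}\ge\tfrac12e^{\eps n/3}\to\infty.
\]
With high probability it exceeds half its mean, and hence exceeds $1+e^{\eps n/4}$.
\end{proof}

\subsection{The moment condition is sharp}

\begin{theorem}\label{t:moment.lower}
Let $D\ge2$, and let $J:[0,\infty)\to[0,\infty)$ be nondecreasing with $\liminf_{t\to\infty}J(t)/H_D(t)=0$. Then some $\phi$ with $\E[\phi(Z)^2J(\phi(Z)^2)]<\infty$ is misleading at depth $D$.
\end{theorem}

\begin{proof}
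Since $H_D\to\infty$, we may assume $J\ge1$. Since $H_D(\lfloor t\rfloor)\sim H_D(t)$, there is an infinite set $\mathcal N$ of integers along which $J(N)/H_D(N)\to0$. Choose $M_N\to\infty$ so slowly that
\[
w=w_N=M_NL_D(N)/n
\]
satisfies $w_NJ(N)\to0$ along $\mathcal N$. Take $g_N=\tau$, $R_N=T'$, and
\[
\eps_1=w/10,\qquad\eps_\ell=L_{D+1-\ell}(N)^2/n\quad(2\le\ell\le D).
\]
Then $\eps_D=n$, and the earlier $\eps_\ell$ tend to $0$.

Lemma~\ref{l:trigger}(i) gives the case $\ell=1$ of \eqref{e:amp} with probability at least $0.52$. For $2\le\ell\le D$, we have $n\eps_{\ell-1}/\log L_{D+1-\ell}(N)\to\infty$. By Lemma~\ref{l:trigger}(ii), with high probability the left side of \eqref{e:amp} is at least
\[
w\exp(\sigma_w^2n\eps_{\ell-1}/4)\ge(2/n)L_{D+1-\ell}(N)^2=2\eps_\ell.
\]
Apply Lemma~\ref{l:glue}, requiring also that $\sum_kw_{N_k}J(N_k)<\infty$. The region $R_{N_k}<|y|\le R_{N_{k+1}}$ has Gaussian measure at most $1/N_k$. By \eqref{e:local}, on it $\psi\le2w_{N_k}N_k\le N_k$. So it contributes at most $2w_{N_k}J(N_k)$ to the moment, which is therefore finite.
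\end{proof}

Taking $J=H_{D-1}$ gives an activation whose length map first fails at layer $D$. The earlier layers converge by Theorem~\ref{t:moment}, or by the law of large numbers if $D=2$.

\subsection{The growth condition is sharp}

\begin{theorem}\label{t:growth.lower}
For every $D\ge3$, some $\phi=O(G_D)$ is misleading at depth $D$.
\end{theorem}

\begin{proof}
We use $g_N=\tau+\rho$. The step $\tau$ creates an error in the first layer. A second block $\rho$ multiplies this error by about $\Lambda(n)$ in each middle layer. In the last layer, the step turns it into a divergence.

\medskip\noindent\textbf{The two blocks.}
Take $w=An^{-2}\Lambda(n)$, for a constant $A$ chosen below. By \eqref{e:T}, $wN\asymp G_D(T')^2$.

Let $t=\sqrt n/8$. Choose smooth nondecreasing functions $\chi$ and $m$ on $[0,\infty)$ such that $\chi=0$ on $[0,t]$, $\chi=1$ on $[2t,\infty)$, $m(y)=y$ on $[0,4t]$, and $m^2\le16t^2+1$. Define
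\[
\rho(y)=n^{-3/2}\Lambda(n)\,\chi(|y|)\,e^{m(|y|)^2/2}.
\]
This block satisfies
\[
\rho(y)\le2n^{-3/2}\Lambda(n)e^{\min\{y^2,n/4\}/2}\le N^{1/8},\qquad\E\rho(Z)=O(\Lambda(n)/n)\to0.
\]
For $t\le|y|\le4t$ we have $G_D(y)^2\asymp n^{-3/2}\Lambda(n)e^{y^2/2}$, and $G_D$ is increasing for large arguments. So $g_N$ vanishes on $[-R_N,R_N]$ with $R_N=t$, and
\begin{equation}\label{e:env}
g_N(y)\le CG_D(y)^2\qquad\text{for }|y|\ge R_N.
\end{equation}

\medskip\noindent\textbf{The gain from $\rho$.}
Let $0\le\eps\le1/2$. The difference $\rho(\sqrt{1+\eps}\,z)-\rho(z)$ is nonnegative for all $z$. For $2t\le|z|\le3t$ it equals
\[
n^{-3/2}\Lambda(n)e^{z^2/2}(e^{\eps z^2/2}-1)\ge2\eps t^2n^{-3/2}\Lambda(n)e^{z^2/2}.
\]
Its integral against $p$ is therefore at least $c_0\Lambda(n)\eps$, for an absolute constant $c_0>0$. As $\rho\le N^{1/8}$, Chebyshev's inequality shows that with high probability
\begin{equation}\label{e:gain}
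S(\rho,1+\eps)-\E\rho(Z)\ge c_0\Lambda(n)\eps-N^{-1/4}.
\end{equation}

\medskip\noindent\textbf{The layers.}
Put $c_1=c_0\sigma_w^2/4$, $\eps_D=n$, and
\[
\eps_\ell=\frac w{12}\big(c_1\Lambda(n)\big)^{\ell-1}\qquad(1\le\ell\le D-1).
\]
Then $n\eps_{D-1}=(A/12)c_1^{D-2}\log n$. Choose $A$ so that $\sigma_w^2n\eps_{D-1}=16\log n$. We bound the left side of \eqref{e:amp} from below in three cases.
\begin{itemize}
\item For $\ell=1$, Lemma~\ref{l:trigger}(i) and \eqref{e:gain} give $w/5-N^{-1/4}\ge2\eps_1$, with probability at least $0.52-o(1)$.
\item For $1<\ell<D$, \eqref{e:gain} and $\E\tau(Z)\le w$ give $4\eps_\ell-N^{-1/4}-w$, with high probability. This is at least $2\eps_\ell$, because $\eps_\ell/w\to\infty$.
\item For $\ell=D$, Lemma~\ref{l:trigger}(ii) gives $wn^4-\E\rho(Z)\ge2n$, with high probability.
\end{itemize}
Apply Lemma~\ref{l:glue}, requiring also that $B_k\le G_D(R_{N_k})^2$. By \eqref{e:local} and \eqref{e:env}, $\psi\le(1+C)G_D^2$ on each region $R_{N_k}<|y|\le R_{N_{k+1}}$.
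\end{proof}

\subsection{Convergence to a wrong value}\label{s:wrong}

\begin{theorem}\label{t:wrong}
Let $\sigma_w=1$ and $\sigma_b=0$. For every $c>0$ there is a $\phi$ whose length map is finite at every layer and correct to depth $2$, but for which
\[
r_3\to\tr_3+c\quad\text{in probability.}
\]
Consequently $h_{4,1}$ converges in distribution to $\Gauss(0,\tq_4+c)$.
\end{theorem}

The activation has a singularity at $0$, part of whose mass is missed by a finite sample. This makes $Q_2$ slightly too small. We arrange for $F$ to be decreasing there, so that $Q_3$ is slightly too large. The tail of $\phi$ then amplifies the excess to a constant.

\begin{proof}
By rescaling, it is enough to find an example with $\sigma_b=0$ and $\sigma_w^2=a$ for some $a>0$. We construct $f=a\phi^2$, so that
\[
Q_1=a,\qquad Q_{\ell+1}=ar_\ell=S_\ell(f,Q_\ell),\qquad F(v)=\int fp_v.
\]

\medskip\noindent\textbf{The activation.}
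Let $I$ be a short interval around $1/2$. Let $f_0$ be the multiple of the indicator of $I\cup(-I)$ for which $F_0(v)=\int f_0p_v$ has $F_0(1/2)=1$. As $I$ shrinks, $F_0$ and its derivative converge to the function $(2v)^{-1/2}e^{1/4-1/(8v)}$ and its derivative. At $v=1/20,\ 1/10,\ 1$, this function is $0.33\ldots,\ 0.82\ldots,\ 0.80\ldots$, and its derivative at $1/2$ is $-1/2$. So we can fix $I$ and $a\in(1/20,1/10)$ with
\[
F_0(a)=1/2,\qquad F_0(1/2)=1,\qquad F_0(1)<1,\qquad F_0'(1/2)<-0.45.
\]
Since $\sqrt{2a}<0.45$, the number $\Gamma=|F_0'(1/2)|\,p_a(0)-p_{1/2}(0)$ is positive.

For small $\delta>0$, writing $\lambda=\log(1/|y|)$ and $u=y^2/2$, define
\[
s(y)=\frac{\log\lambda-1}{2\Gamma|y|\lambda^2}\,1_{\{0<|y|<\delta\}},\qquad
g(y)=\frac{ac\,|y|\log u}{2u^2p(y)}\,1_{\{u>1/\delta\}}.
\]
Both are nonnegative, and for $0<x\le\delta$,
\begin{equation}\label{e:mass}
\int_{-x}^xs=\frac{\log\log(1/x)}{\Gamma\log(1/x)},\qquad\int gp=ac\int_{1/\delta}^\infty\frac{\log u}{u^2}\,du.
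\end{equation}
So, as $\delta\to0$, the integrals of $s+g$ against $p$, $p_a$, $p_{1/2}$ and $\partial_vp_v|_{v=1/2}$ tend to $0$. The last three functions are linearly independent on $I$. Inverting their Gram matrix gives a function $f_1$, supported on $I$, such that $f_1+s+g$ integrates to zero against all three, and $\sup|f_1|\to0$ as $\delta\to0$.

Let $f=f_0+f_1+s+g$, with $\delta$ fixed so small that $f_0+f_1\ge0$ and $F(1)<1$. Then $F'(1/2)=F_0'(1/2)$, and
\[
\tq_1=a,\qquad\tq_2=1/2,\qquad\tq_3=1,\qquad\tq_4<1.
\]
By Lemma~\ref{l:return}, the length map is finite at every layer.

\medskip\noindent\textbf{The first two layers.}
We claim that, if $v_N\to v\in(0,1)$, then
\begin{equation}\label{e:deficit}
S(f,v_N)=F(v_N)-\frac{p_{v_N}(0)}\Gamma\cdot\frac{\log n}n+o_P(1/n).
\end{equation}
Lemma~\ref{l:interior} handles $f-s$. For $s$, let $x=1/(Nn)$. With probability $1-O(1/n)$ no sample lies in $[-x,x]$, so we may set $s$ to zero there. By \eqref{e:mass}, this lowers the mean by $p_{v_N}(0)(\log n)/(\Gamma n)+o(1/n)$. Splitting the integral at $N^{-1/2}$, the variance of the remaining average is at most
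\[
\frac CN\int_x^\delta s^2\le\frac CN\Big(\frac{(\log n)^2}{n^4x}+\sqrt N\Big)=o(n^{-2}).
\]
This proves \eqref{e:deficit}. Applying it twice, and expanding $F$ and $p_v(0)$ around $v=1/2$, we obtain
\[
Q_2=\frac12-\frac{p_a(0)}\Gamma\cdot\frac{\log n}n+o_P(1/n),\qquad Q_3=1+\frac{\log n}n+o_P(1/n).
\]

\medskip\noindent\textbf{The third layer.}
Let $v=v_N=1+(\log n+o(1))/n$. The function $f-g$ is integrable and compactly supported. So Lemma~\ref{l:cont}(i), applied to $(f-g)(\sqrt2\,\cdot)$ and $v/2$, gives $S(f-g,v)\to\int(f-g)p$.

Since $N\Pr(|Z|>\sqrt{2n})\to0$, with high probability all samples have $u\le vn$. We may thus restrict $g$ to that range. With $\theta=1-1/v$, its mean under $p_v$ is
\[
\frac{ac}{\sqrt v}\int_{1/\delta}^{vn}\frac{\log u}{u^2}e^{\theta u}\,du,\qquad\text{where }\theta\sim\frac{\log n}n\text{ and }e^{\theta vn}\sim n.
\]
Fix a small $\eta>0$ and split the integral into three parts.
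\begin{itemize}
\item For $u\le n/\log n$ we have $\theta u\le2$. By dominated convergence, this part tends to $\int_{1/\delta}^\infty u^{-2}\log u\,du$.
\item For $n/\log n\le u\le(1-\eta)vn$, the integrand is $O(n^{-1-\eta}(\log n)^3)$. This part tends to $0$.
\item For $(1-\eta)vn\le u\le vn$, we have $u^{-2}\log u=(1+O(\eta)+o(1))n^{-2}\log n$, while the integral of $e^{\theta u}$ is asymptotic to $n^2/\log n$. This part is $1+O(\eta)+o(1)$.
\end{itemize}
Hence the mean tends to $\int gp+ac$. On the range $u\le vn$,
\[
g\le Ce^{vn}n^{-3/2}\log n=O(Nn^{-1/2}\log n)=o(N).
\]
The variance of the average is at most this bound times the mean, divided by $N$, so it tends to $0$. We conclude that $ar_3=Q_4\to F(1)+ac=a(\tr_3+c)$ in probability.
\end{proof}

The third layer is the first at which this can happen. The first layer converges by the law of large numbers. For the second, we use Feige's inequality \cite{feige}: a sum of $N$ independent nonnegative variables of mean $1$ is less than $N+1$ with probability at least $1/13$. Thus $Q_2\le\tq_2+\sigma_w^2\tr_1/N$ with probability at least $1/13$. If $\tr_2$ is finite, Lemma~\ref{l:cont}(i) and rescaling show that $r_2=\tr_2+o_P(1)$ on this event. So $r_2$ cannot converge in probability to any other constant.

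\appendix

\section{Proof of Lemma~\ref{l:step}}\label{a:step}

For $u\ge1$, let $\gamma(u)=u/L_{D-1}(u)$, so that $H_D=\gamma\circ L_1$. The function $u/L_1(u)$ is nondecreasing. Hence so is $\gamma$, which is the product of $u/L_1(u),\ L_1(u)/L_2(u),\dots$. Also $\gamma(cu)\le c\gamma(u)$ for $c\ge1$. In particular $H_D(N^{1/4})\ge H_D(N)/4$, so
\[
m_N:=\E[f(Z);f(Z)>N^{1/4}]=o(1/H_D(N))=o(L_D(N)/n).
\]

Let $U=1+Z^2$. Either $f(Z)\le e^{Z^2/4}$, or $U\le5L_1(f(Z))$ and so $\gamma(U)\le5H_D(f(Z))$. It follows that $\E[f(Z)\gamma(U)]<\infty$. The variables $U1_{\{U\le5n\}}/L_{D-1}(5n)$ are at most $\gamma(U)$ and tend to $0$. By dominated convergence,
\begin{equation}\label{e:U}
\E[f(Z)U;U\le5n]=o(L_{D-1}(5n))=o(L_D(N)).
\end{equation}

Put $\eps=|v_N-1|\le1/2$ and $A=e^{5n\eps}$. By \eqref{e:ratio}, $|\log(p_{v_N}(y)/p(y))|\le\eps(1+y^2)$. For $|y|\le2\sqrt n$ we have $1+y^2\le5n$, so convexity of the exponential gives
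\[
p_{v_N}(y)\le Ap(y),\qquad|p_{v_N}(y)-p(y)|\le A\,\frac{1+y^2}{5n}\,p(y).
\]
With high probability all samples lie in this range. Divide the range according to whether $f>N^{1/4}$. The part where $f>N^{1/4}$ contributes at most $Am_N$ to $S(f,v_N)$ in expectation. The contribution of the other part has standard deviation at most $N^{-1/4}$, and its mean differs from $\E f(Z)$ by at most
\[
m_N+N^{1/4}\Pr(|Z|>2\sqrt n)+\frac A{5n}\E[f(Z)U;U\le5n].
\]
By \eqref{e:U}, all of these quantities are $o(AL_D(N)/n)$. The inequalities of Markov and Chebyshev finish the proof.

\section{Proof of Lemma~\ref{l:cont}}\label{a:cont}

For bounded $f$, use Chebyshev's inequality and the convergence of $p_{v_N}$ to $p_v$ in $L^1$. In general, write $f=\min\{f,K\}+f_K$. As $K\to\infty$, both $\E f_K(Z)$ and $\E f_K(\sqrt vZ)$ tend to $0$. By Markov's inequality, it therefore suffices to show that
\[
\limsup_N\int_{|y|\le2\sqrt n}f_Kp_{v_N}\le C\,\E f_K(Z),
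\]
with $C$ independent of $K$. In case (i), \eqref{e:ratio} gives $p_{v_N}\le Cp$ on the whole range. In case (ii), it gives this for $|y|\le n^{1/4}$, and it gives $p_{v_N}\le n^{o(1)}p$ on the rest of the range. The rest thus contributes at most $n^{o(1)}\E[f(Z);|Z|>n^{1/4}]\le n^{o(1)-1/8}$, which tends to $0$.

\section{Proof of Lemma~\ref{l:interior}}

Choose $b>0$ with $(1+b)v<1$. Then $\E f(\sqrt{v_N}Z)^{1+b}$ is bounded for large $N$. The contribution to $S(f,v_N)$ from values of $f$ above $N^{1/4}$ has mean $O(N^{-b/4})$. The contribution from the other values has standard deviation at most $N^{-1/4}$. Both are $o(n^{-2})$.

\section{Proof of Lemma~\ref{l:return}}\label{a:return}

We use a first-crossing argument of a kind familiar from the iteration of interval maps \cite{coppel}. Suppose the lemma fails, and let $m>j$ be least with $\tq_{m+1}\ge\tq_j$. Let $i\in\{j,\dots,m-1\}$ be least with $\tq_{i+1}\le\tq_m$. Then $\tq_m<\tq_i\le\tq_j$, and \eqref{e:slope} gives the contradiction
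\[
\tq_{m+1}=F(\tq_m)\le\sqrt{\tq_i/\tq_m}\;\tq_{i+1}\le\sqrt{\tq_i\tq_m}<\tq_j.
\]

\section{Proof of Proposition~\ref{p:kernel}}\label{a:kernel}

We use induction on $\ell$. Given the earlier layers, the pairs $(h_{\ell,i},h'_{\ell,i})$ are i.i.d.\ centered Gaussians, whose covariance matrix converges in probability to that of $(U,U')$. So, for bounded continuous $g$,
\[
\frac1N\sum_ig(h_{\ell,i})g(h'_{\ell,i})\to\E[g(U)g(U')].
\]
Since $\tq_\ell>0$, we also have $\frac1N\sum_if(h_{\ell,i})\to\E f(U)$ for every bounded measurable $f$. Because $r_\ell\to\tr_\ell$, the same holds for $(\psi-K)_+=\psi-\min\{\psi,K\}$. By truncation, it then holds whenever $0\le f\le C(1+\psi)$, and in particular for $f=(\phi-g)^2$. The same is true for the second input.

Bounded continuous functions are dense in $L^2(p_{\tq_\ell})$, so $\E(\phi(U)-g(U))^2$ can be made arbitrarily small. The Cauchy--Schwarz inequality now lets us replace $g$ by $\phi$ on both sides of the displayed limit.

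\end{document}
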